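\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\hT}{\hat{\mathbf{T}}}
\newcommand{\hL}{\hat{\mathbf{L}}_0}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\he}{\hat{\mathbf{e}}}
\newcommand{\hn}{\hat{\mathbf{n}}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Facing the Wind: A Short Proof of Asymptotic Safety, up to an
Exceptional Heading, for Fixed-Wing Guidance in Strong Constant Winds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small fixed-wing aircraft may meet winds that it cannot outfly. The guidance
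law of Furieri, Stastny, Marconi, Siegwart and Gilitschenski is then meant to
turn it into the wind, with its nose towards the path and vanishing
acceleration. We give a short proof of this convergence result in its original
setting: planar flight at constant airspeed in a constant, faster wind. The
central step is a trigonometric identity showing that the crosswind
displacement stays bounded. It applies directly to the turning dynamics, for
any compact path and any positive gain. The original statement needs one
correction, since some solutions fly downwind forever. We prove that this is
the only way it can fail and that, at each position of a half-plane entered by
every solution, at most one heading leads to failure. The companion result for
infeasible straight lines is also proved, again up to one heading.
\end{abstract}

\section{INTRODUCTION}

Light fixed-wing Unmanned Aerial Vehicles (UAVs) cruise at speeds that ordinary
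winds can exceed. While this lasts, no steering command can hold the aircraft
near a bounded path. The guidance law can still ensure that ground is lost as
slowly as possible, and in steady flight.

A common way to follow a path is to steer towards a \emph{look-ahead} vector
\cite{Park}, \cite{Cho}. Another is to follow a guiding vector field, for which
convergence is proved in \cite{deMarina} when the wind is slower than the
aircraft. Furieri et al.\ \cite{Furieri} adapted the law of \cite{Cho} to winds
faster than the aircraft. Their convergence result, argued in the appendix of
the preprint, is \emph{asymptotic safety}: the vehicle ends up facing both the
wind and the path, and stops turning.

Ideas from \cite{Furieri} were carried over to $L_1$ guidance in
\cite{StastnyL1}. The law was combined with airspeed control in
\cite{Backwards}, which refers to \cite{Furieri} for the convergence analysis.
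We know of no other proof. That analysis starts from a vehicle that turns
instantly and a path made of one point, and then removes the two idealisations
by limiting arguments.

The contribution of this paper is a proof that needs neither idealisation. It
uses a sign check on the heading equation and one identity,
\eqref{eq:key}, and it never differentiates the command. It also exposes, and
delimits, the solutions for which the statement of \cite{Furieri} fails.

Two observations are taken from \cite{Furieri}: the vehicle drifts downwind at
least linearly in time, and the command is constant far from a straight line.
The instability of a heading opposite to the command is noted there too,
following \cite{Cho}. Our tools are familiar in other settings. Confining the
last state of a chain and then studying a linear combination of states is the
pattern of nested saturation \cite{Teel}; see \cite{Laghrouche},
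\cite{Krstic} for related unicycle designs. Section~\ref{sec:exception} combines
Monge's classical uncrossing argument with an invariant cone, as in the theory
of stable manifolds.

{\bf Notation.} Bold symbols are vectors of the flight plane, and a hat marks a
unit vector. We abbreviate the quantities $v_M^\star$, $w^\star$,
$\delta_{BL}$, $\br_M$, $\hT_M$, $\ba_M^N$ of \cite{Furieri} to $v$, $w$,
$\delta$, $\br$, $\hT$, $\ba$.

\section{PROBLEM DEFINITION}

\subsection{The Vehicle and the Guidance Law of \cite{Furieri}}

The vehicle has position $\br$, heading $\hT$ and constant airspeed $v>0$. The
wind $\bw$ is constant, with $w:=\|\bw\|>v$. Given an input $\bu$, the motion
obeys
\begin{equation}\label{eq:model}
\dot\br=v\hT+\bw,\qquad
v\frac{d\hT}{dt}=\ba=v^2\big(\bu-(\bu\cdot\hT)\hT\big).
\end{equation}
A \emph{footprint} is a point $\bp$ of the path closest to $\br$; ties may be
broken in any way. Let $\be:=\bp-\br$, and let $\hT_P$ be the tangent to the
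path at $\bp$. For a boundary layer width $\delta>0$, the look-ahead vector is
\begin{equation}\label{eq:L}
\begin{aligned}
\hL&=\cos\theta_L\,\he+\sin\theta_L\,\hT_P,\\
\theta_L&=\tfrac{\pi}{2}\sqrt{1-\min(\|\be\|/\delta,1)}.
\end{aligned}
\end{equation}
In particular, $\hL=\he$ when $\|\be\|\ge\delta$.

The \emph{feasibility cone} $\mathcal C$ is the closed cone with axis $\bw$ and
half-angle $\arcsin(v/w)<\pi/2$. When $\hL\notin\mathcal C$, the law applies
\begin{equation}\label{eq:u}
\bu=k\,\frac{c\hL-\bw}{\|c\hL-\bw\|},\qquad c:=\sqrt{w^2-v^2},
\end{equation}
with a gain $k>0$. Our results hold whatever input is applied when
$\hL\in\mathcal C$. A \emph{solution} is a locally absolutely continuous pair
$(\br,\hT)$ on $[0,\infty)$ that satisfies these equations almost everywhere.
Relations between derivatives are understood in the same sense.

\subsection{Control Objective and Convergence Results}

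{\bf Safety Objective.} For a path of finite length, the goal set in
\cite{Furieri} is that, as $t\to\infty$,
\begin{equation}\label{eq:safe}
\ba\to0,\qquad \hT\to-\hw,\qquad \he\to-\hw.
\end{equation}
We only need the path to be a nonempty compact set. Let $\mathcal H$ be the
half-plane of positions $\br$ such that $(\br-\bp)\cdot\hw\ge\delta$ for all
points $\bp$ of the path.

The objective cannot hold for every solution. Indeed, let $\bp$ maximise
$\bp\cdot\hw$ over the path, and start at $\bp+\delta\hw$ with $\hT=\hw$. On the
ray ahead, the footprint is $\bp$ and $\bu=-k\hw$. Hence $\ba=0$, and the
vehicle never turns. We call any solution with $\hT\to+\hw$ a \emph{tailwind
solution}.

\begin{theorem}[Finite paths]\label{th:finite}
Let $w>v>0$ and $k,\delta>0$, and let the path be compact.
\begin{enumerate}
\item[(i)] Every solution enters $\mathcal H$, remains there, and satisfies
$\ba\to0$ and $\he\to-\hw$. Unless it is a tailwind solution, it satisfies
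\eqref{eq:safe} and its crosswind displacement is bounded.
\item[(ii)] For each position in $\mathcal H$, there is at most one heading from
which a tailwind solution starts.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:safe} holds from any initial state, unless the vehicle reaches
$\mathcal H$ with exactly the exceptional heading of its entry point.

\begin{theorem}[Infinite linear paths]\label{th:line}
Let $w>v>0$ and $k,\delta>0$. Let the path be a line whose intersection with
$\br(0)+\mathcal C$ is bounded or empty. Let $\hn$ be its unit normal with
$\hn\cdot\bw\ge0$, and put
\[
\hU:=-\frac{c\hn+\bw}{\|c\hn+\bw\|}.
\]
Along every solution, the signed distance $d:=-\be\cdot\hn$ is at least
$\delta$ from some time $t_0$ on, and $\ba\to0$. Moreover $\hT\to\hU$, unless
$\hT(t_0)=-\hU$.
\end{theorem}

\section{THE FINITE PATH CASE}\label{sec:finite}

\subsection{The previous proof and its difficulties}

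In \cite{Furieri}, convergence is first shown for a point path and a heading
equal to the command. A general path is then replaced by a point, because it
looks like one from far away. Finally the turning dynamics are restored, using
a second cone and a bound on the rotation rate of the command.

Both reductions need further estimates to be complete. The footprint on a
nonconvex path can jump arbitrarily far from the path, so the command need not
have a rotation rate. Also, a slowly varying command does not force alignment,
as the example above shows. We avoid both reductions.

\subsection{The closed loop in wind coordinates}

Choose Cartesian coordinates $\br=(x,h)$ with $\bw=(w,0)$ and
$\mathcal H=\{x\ge\delta\}$. The path lies in $\{x\le0,\ |h|\le R\}$ for some
$R$. Since $\dot x\ge w-v>0$, we have $x\to\infty$, and the vehicle enters
$\mathcal H$ and stays there. From now on, time is counted from its first
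instant in $\mathcal H$.

In $\mathcal H$ we have $\|\be\|\ge\delta$ and $\be\cdot\bw<0$. Hence
$\hL=\he\notin\mathcal C$, and \eqref{eq:u} applies. Let
$\xi,\nu,y\in(-\pi,\pi]$ be the signed angles from $-\hw$ to $\hT,\he,\bu$, so
that $\hT=-(\cos\xi,\sin\xi)$, and so on. Then \eqref{eq:model} reads
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot x=w-v\cos\xi,\qquad \dot h=-v\sin\xi,\\
\dot\xi=kv\sin(y-\xi),
\end{gathered}
\end{equation}
with $\xi$ taken modulo $2\pi$, and $\|\ba\|=kv^2|\sin(y-\xi)|$.

We have $|\nu|<\pi/2$, and \eqref{eq:u} gives
\[
y=f(\nu):=\arctan\frac{c\sin\nu}{w+c\cos\nu}.
\]
The function $f$ is odd and, because $0<c<w$,
\begin{equation}\label{eq:f}
0<\frac{df}{d\nu}=\frac{c^2+cw\cos\nu}{w^2+c^2+2cw\cos\nu}<\frac12 .
\end{equation}
So $y$ has the sign of $\nu$, and $|y|\le|\nu|/2<\pi/4$. If the footprint is
$(x_P,h_P)$, then $\tan\nu=(h-h_P)/(x-x_P)$. Therefore
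\begin{equation}\label{eq:geo}
|\tan\nu|\le\frac{|h|+R}{x},\qquad yh>0\ \text{ if }|h|>R.
\end{equation}

\subsection{Proposed proof of Theorem \ref{th:finite}(i)}

\begin{lemma}\label{lem:sector}
If $|y|\le b<\pi/2$ on $[t_0,\infty)$, then either
$\limsup_{t\to\infty}|\xi|\le b$, or $|\xi|\ge\pi-b$ on all of $[t_0,\infty)$.
\end{lemma}

\emph{Proof.} Let $\varepsilon>0$ be small. On the band
$b+\varepsilon\le|\xi|\le\pi-b-\varepsilon$,
\[
\tfrac{d}{dt}|\xi|=-kv\sin\big(|\xi|-y\,\mathrm{sign}\,\xi\big)
\le-kv\sin\varepsilon .
\]
If $|\xi|<\pi-b$ at some time $t\ge t_0$, then for every small $\varepsilon$ it
is in or below the band at that time. It is therefore at most $b+\varepsilon$
after a finite time, and remains so. \done

\smallskip
Taking $b=\pi/4$ and $t_0=0$ gives two subcases.

\subsubsection{\textbf{Subcase 1. Headwind, $\limsup|\xi|\le\pi/4$}}
Put $q:=kh-\xi$. By \eqref{eq:loop},
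\begin{equation}\label{eq:key}
\begin{aligned}
\dot q&=-kv\big(\sin\xi+\sin(y-\xi)\big)\\
&=-2kv\,\sin\frac y2\,\cos\Big(\xi-\frac y2\Big).
\end{aligned}
\end{equation}
For large $t$ the cosine is positive, as $|\xi|<3\pi/8$ and $|y|/2<\pi/8$.
Whenever $|q|>kR+\pi$, we have $|h|>R$ and $h$ has the sign of $q$. By
\eqref{eq:geo} so does $y$, and $|q|$ is then decreasing. Hence $q$ is bounded,
and so is $h$.

Since $x\to\infty$, \eqref{eq:geo} gives $\nu\to0$, so $y\to0$.
Lemma~\ref{lem:sector} now applies with arbitrarily small $b$ and yields
$\xi\to0$. Thus $\ba\to0$ as well, and \eqref{eq:safe} holds.

\subsubsection{\textbf{Subcase 2. Tailwind, $|\xi|\ge3\pi/4$ for all $t\ge0$}}
Suppose that $\hT$ is eventually within an angle $b\in(0,\pi/4]$ of $\hw$. Then
eventually $|\dot h|\le\dot x\tan b$, so $|h|\le x\tan b+O(1)$. By
\eqref{eq:geo} and \eqref{eq:f},
\[
\limsup|\nu|\le b,\qquad \limsup|y|\le f(b)<b/2 .
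\]
By Lemma~\ref{lem:sector}, whose first alternative is excluded here, $\hT$ is
eventually within $b/2$ of $\hw$. Starting from $b=\pi/4$ and halving
repeatedly, we obtain $\hT\to\hw$, $\nu\to0$ and $y\to0$. So this is a tailwind
solution, with $\he\to-\hw$ and $\ba\to0$. This proves
Theorem~\ref{th:finite}(i). \done

\smallskip
The instantly turning vehicle of \cite{Furieri} is not needed above, but it can
be treated in the same way. If $\xi\equiv y$, then $\dot h=-v\sin y$, so
\eqref{eq:geo} shows that $h$ is bounded and $\nu,y\to0$.

\section{THE EXCEPTIONAL HEADING}\label{sec:exception}

Here we prove Theorem~\ref{th:finite}(ii), which has no counterpart in
\cite{Furieri}. We compare two vehicles at the same value of $x\ge\delta$, and
write $\Delta$ for the first value of a quantity minus the second.

\subsection{Comparing the commands}

We claim that
\begin{equation}\label{eq:cross}
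\Delta h>0\quad\Longrightarrow\quad\Delta y\le\Delta h/x .
\end{equation}
The segments from the positions $\br_1,\br_2$ to their footprints
$\bp_1,\bp_2$ cannot cross transversally at an interior point. If they did, the
triangle inequality through that point would give
\[
\|\br_1-\bp_2\|+\|\br_2-\bp_1\|<\|\br_1-\bp_1\|+\|\br_2-\bp_2\|,
\]
contrary to the choice of footprints. The segments meet the $h$-axis at heights
$h_i-x\tan\nu_i$, so $\Delta h-x\,\Delta\tan\nu\ge0$. If $\Delta\nu\le0$, then
$\Delta y\le0$ by \eqref{eq:f}. Otherwise
$\Delta y\le\Delta\nu\le\Delta\tan\nu\le\Delta h/x$.

\subsection{Comparing the headings}

A tailwind solution starting in $\mathcal H$ belongs to Subcase 2. So
$\hT=(\cos\phi,\sin\phi)$, with $|\phi|\le\pi/4$ throughout and $\phi\to0$. Use
$x$ as the independent variable, denote $d/dx$ by a prime, and put
$m:=(w\phi+v\sin\phi)/(w+v)$. Then \eqref{eq:loop} becomes
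\begin{equation}\label{eq:tail}
\begin{aligned}
h'&=g(\phi):=\frac{v\sin\phi}{w+v\cos\phi},\\
m'&=\frac{kv}{w+v}\sin(\phi-y).
\end{aligned}
\end{equation}
We have $0<dm/d\phi\le1$ and
\[
\frac{dg}{dm}=\frac{v(w+v)}{(w+v\cos\phi)^2}\cdot
\frac{v+w\cos\phi}{w+v\cos\phi}.
\]
Both factors lie in $(0,1]$, since $v<w$ and $\cos\phi\ge1/2$. Hence
\begin{equation}\label{eq:mono}
\Delta m>0\quad\Longrightarrow\quad0<\Delta h'\le\Delta m\le\Delta\phi .
\end{equation}

Suppose that two tailwind solutions leave the same point
$(x_0,h_0)\in\mathcal H$ with different headings, labelled so that
$\Delta m(x_0)>0$. Put $D:=x\,\Delta m-\Delta h$, and let $[x_0,x_1)$ be the
maximal interval on which $\Delta m$ and $D$ are both positive. On $(x_0,x_1)$,
\eqref{eq:mono} gives $\Delta h>0$, and then \eqref{eq:cross} gives
\[
\Delta y\le\Delta h/x<\Delta m\le\Delta\phi .
\]
Both values of $\phi-y$ lie in $(-\pi/2,\pi/2)$, where the sine is increasing.
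So \eqref{eq:tail} and \eqref{eq:mono} yield
\[
\Delta m'>0,\qquad D'=x\,\Delta m'+\Delta m-\Delta h'>0 .
\]
Neither $\Delta m$ nor $D$ can therefore vanish at a finite $x_1$. Thus
$\Delta m\ge\Delta m(x_0)>0$ for all $x\ge x_0$. This contradicts $\phi\to0$ on
both solutions. \done

\smallskip
{\bf Switching footprints.} Where the footprint is not unique, one may prefer
Filippov solutions, whose turn rate is a convex combination of the rates given
by the various footprints. By the intermediate value theorem, such a rate is
$kv\sin(f(\nu)-\xi)$ for some $\nu$ between the angles of two footprints. These
intermediate angles inherit \eqref{eq:geo} and \eqref{eq:cross}, so the proof of
Theorem~\ref{th:finite} applies unchanged.

\section{THE INFINITE LINEAR PATH CASE}

We now prove Theorem~\ref{th:line}. If $\hn\cdot\bw<v$, one direction of the
line would be interior to $\mathcal C$, and the intersection with
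$\br(0)+\mathcal C$ would be unbounded. Hence $\hn\cdot\bw\ge v$, and
\[
\dot d=\hn\cdot\bw+v\,\hn\cdot\hT\ge\hn\cdot\bw-v\ge0 .
\]
If $\hn\cdot\bw>v$, it follows that $d\ge\delta$ from some time $t_0$ on. The
Appendix shows the same in the borderline case $\hn\cdot\bw=v$.

For $t\ge t_0$ we have $\hL=-\hn\notin\mathcal C$, so $\bu=k\hU$ is constant.
The angle $z\in[0,\pi]$ between $\hT$ and $\hU$ obeys $\dot z=-kv\sin z$. Thus
either $z\equiv\pi$ or $z\to0$, and in both cases $\|\ba\|=kv^2\sin z\to0$.
\done

\smallskip
If $\mu$ is the angle between the wind and the direction of the line, then
$\hU$ makes the angle $f(|\pi/2-\mu|)$ with $-\hw$. This is the compromise
heading described in \cite{Furieri}.

\section{CONCLUSIONS}

For a compact path and a constant wind faster than the aircraft, asymptotic
safety follows from the boundedness of $kh-\xi$. No approximation of the path or
of the turning dynamics is involved, and any positive gain will do. The only
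failures are tailwind solutions. These exist for every compact path, but they
occupy at most one heading at each position of $\mathcal H$.

Which initial states outside $\mathcal H$ lead to that heading depends on the
law near the path, and we have not studied this. Winds that vary in time or do
not exceed the airspeed are not treated here, nor in the proof in
\cite{Furieri}.

\section*{APPENDIX: A Line Parallel to an Edge of the Cone}

Let $\hn\cdot\bw=v$, so that $|\bw\cdot\hT_P|=c$. The cone $\mathcal C$ has an
edge parallel to the line, and all its vectors have a nonnegative component
along $\hn$. The hypothesis of Theorem~\ref{th:line} therefore forces $d(0)>0$.

Suppose that the nondecreasing function $d$ stays below $\delta$. Then it has a
finite positive limit, and $\theta_L$ tends to some $\theta_\infty<\pi/2$. Since
$\hL\cdot\hn=-\cos\theta_L<0$, the input is always \eqref{eq:u}, and it tends to
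a limit $\bu_\infty$. The component $\bu_\infty\cdot\hT_P$ is a positive
multiple of $c\sin\theta_\infty-\bw\cdot\hT_P$, which is not zero.

Barbalat's lemma \cite[Lemma 8.2]{Khalil} states that if a function has a finite
limit at infinity and a uniformly continuous derivative, then the derivative
tends to zero. Here $\dot d=v(1+\hn\cdot\hT)$ is Lipschitz, so $\hT\to-\hn$. By
\eqref{eq:model}, the derivative of $\hT\cdot\hT_P$ then tends to
$v\,\bu_\infty\cdot\hT_P\ne0$. This is impossible for a bounded function, so $d$
reaches $\delta$. \done

\begin{thebibliography}{10}

\bibitem{Park}
S. Park, J. Deyst, and J. P. How, ``Performance and Lyapunov stability of a
nonlinear path following guidance method,'' \emph{J. Guidance, Control, and
Dynamics}, vol.~30, no.~6, pp.~1718--1728, 2007.

\bibitem{Cho}
N. Cho, Y. Kim, and S. Park, ``Three-dimensional nonlinear differential
geometric path-following guidance law,'' \emph{J. Guidance, Control, and
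Dynamics}, vol.~38, no.~12, 2015.

\bibitem{deMarina}
H. G. de Marina, Y. A. Kapitanyuk, M. Bronz, G. Hattenberger, and M. Cao,
``Guidance algorithm for smooth trajectory tracking of a fixed wing UAV flying
in wind flows,'' in \emph{Proc. IEEE ICRA}, 2017, pp.~5740--5745.

\bibitem{Furieri}
L. Furieri, T. Stastny, L. Marconi, R. Siegwart, and I. Gilitschenski, ``Gone
with the wind: Nonlinear guidance for small fixed-wing aircraft in arbitrarily
strong windfields,'' in \emph{Proc. American Control Conference}, 2017,
pp.~4254--4261. Preprint with appendix: arXiv:1609.07577.

\bibitem{StastnyL1}
T. Stastny, ``$L_1$ guidance logic extension for small UAVs: Handling high
winds and small loiter radii,'' arXiv:1804.04209, 2018.

\bibitem{Backwards}
T. Stastny and R. Siegwart, ``On flying backwards: Preventing run-away of
small, low-speed, fixed-wing UAVs in strong winds,'' arXiv:1908.01381, 2019.

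\bibitem{Teel}
A. R. Teel, ``Global stabilization and restricted tracking for multiple
integrators with bounded controls,'' \emph{Systems \& Control Letters},
vol.~18, no.~3, pp.~165--171, 1992.

\bibitem{Laghrouche}
S. Laghrouche, Y. Chitour, M. Harmouche, and F. S. Ahmed, ``Path following for
a target point attached to a unicycle type vehicle,'' arXiv:1303.5118, 2013.

\bibitem{Krstic}
M. Krstic, V. Todorovski, K. H. Kim, and A. Astolfi, ``Integrator forwarding
design for unicycles with constant and actuated velocity in polar
coordinates,'' arXiv:2509.25579, 2025.

\bibitem{Khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}
\end{document}
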